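# Greedy Almost Dominates without Gaussian Noise: an Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan, Slivkins, Vaughan and Wu proved that in linear contextual bandits with perturbed contexts, the Bayesian greedy algorithm matches the Bayesian regret of every algorithm, for every prior, up to a polylogarithmic slowdown. Their proof needs the reward noise to be exactly Gaussian. We determine what can replace this assumption. If the noise has a first moment and a density bounded by $B$, however rough, the theorem survives with an extra factor $O((\log^* B)^3)$, where $\log^*$ is the iterated logarithm. A power of $\log^* B$ is also necessary. In particular, for some bounded symmetric noise, the greedy algorithm has Bayesian regret $\Omega(\sqrt T)$ over $T$ rounds while another algorithm has $O(1/\sqrt T)$. Thus a density bound $B$ guarantees near-dominance if and only if $\log^* B$ is polylogarithmic in $T$. The lower bound rests on a Kakeya-type construction.

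## 1. Introduction

A bandit algorithm that explores gives some users a worse experience in order to learn. The *greedy algorithm* never does this: it always takes the action that currently looks best. It can fail badly in general, but random variation in the contexts may supply the missing exploration.

Raghavan, Slivkins, Vaughan and Wu [1] proved a particularly strong statement of this kind. Suppose the contexts of a linear contextual bandit receive Gaussian perturbations of size $\rho$. Then, for every prior, the Bayesian regret of batched Bayesian greedy is essentially at most $Y\cdot\mathrm{Reg}_0(T/Y)$. Here $\mathrm{Reg}_0$ is the Bayesian regret of an arbitrary competitor on the same instance, and the *slowdown* $Y$ is $\rho^{-2}$ times a polylogarithmic factor.

Their argument manufactures a reward for any context from a linear combination of observed rewards. This works because linear combinations of Gaussians are Gaussian. In most bandit theorems, Gaussian noise can be replaced by sub-Gaussian noise at no cost. Here that is unclear, because the competitor may exploit the shape of the noise. With uniform noise, for instance, parameters can be estimated at rate $1/t$, and noise with fine structure can reveal far more. Greedy must keep up while observing different contexts.

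### Our contributions

We show that Gaussianity is unnecessary, that sub-Gaussianity is insufficient, and that the deciding quantity is the iterated logarithm of the height of the noise density.

On the positive side, we prove near-dominance for all priors and all noise with a first moment and density at most $B$. No smoothness, unimodality or finite Fisher information is required. The slowdown is polynomial in the dimension, $1/\rho$, $\log T$ and $\log^*B$.

On the negative side, we construct noise on $[-1,1]$ for which a single reward from one arm reveals the best action, while $T$ rewards from the other arm reveal almost nothing. This happens although the contexts of both arms are perturbed in every direction. The construction forces a slowdown of order $\sqrt{\log^*B}$, so the dependence on $B$ is tight up to the exponent.

### Map of the paper

Sections 2–4 contain related work, the model and the results. Section 5 explains the ideas. The upper bound is proved in Section 6 and the lower bound in Section 7. Three standard tools are in the appendix.

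## 2. Related Work

### Positive results on the greedy algorithm

The closest result is the Bayesian part of the main theorem of [1]. We extend it beyond Gaussian noise, at the price of a factor 2 and a larger polynomial in the dimension and the logarithms.

Kannan et al. [2], Bastani et al. [3], Sivakumar et al. [4] and Kim and Oh [5] bound the regret of greedy regression under diversity conditions. They allow sub-Gaussian noise, but their guarantees are regret rates rather than comparisons with the best algorithm for a given prior. Slivkins et al. [6] characterize when greedy has sublinear regret in finite structured problems. Singhvi et al. [7] prove first-order Bayes optimality of greedy in high dimension when the prior, contexts and noise are all Gaussian. Xu and Li [8] obtain logarithmic regret from a known tight bound on the noise, which illustrates how a competitor can exploit its shape.

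### Technical aspects

The gadget in Lemma 7.1 is an explicit finite version of the Venetian-blind constructions behind Besicovitch sets and Falconer's digital sundial [9]. Our upper bound was guided by Katz's theorem [10] that maximal operators over $M$ arbitrary planar directions lose only logarithmically in $M$, though we do not invoke it.

We use a variational inequality for the heat semigroup [11, 12] and the duality argument of the large sieve [13]. We also borrow random insertion orders from nearest-neighbor search [14], minimum-distance selection [15], likelihood-ratio quantization [16] and boosting [17]. Section 6.3 adapts the tensorization of the "less noisy" order on channels and its $\chi^2$ form [18, 19], with a random dyadic sample size as in [20].

## 3. Our Model and Preliminaries

There are $T\ge2$ rounds and $K$ arms. A latent vector $\theta\in\mathbb R^d$ is drawn from a known prior with $\mathbb E\|\theta\|^2\le S^2$, where $S\geq1$. In round $t$, the learner sees a tuple of contexts $(x_{a,t})_{a\le K}$ and chooses an arm, whose context we call $x_t$. It receives
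$$r_t=\theta\cdot x_t+\eta_t .$$
The tuples are i.i.d., the noise terms are i.i.d., and both sequences are independent of each other and of $\theta$. *Bayesian regret* is $\mathbb E\sum_t(\max_a\theta\cdot x_{a,t}-\theta\cdot x_t)$.

**Data diversity.** We use the perturbation model of [1]. Each round has arbitrary random mean contexts $\mu_a$. For each set $F$ in a family $\mathcal F$ of sets of arms, an independent perturbation $\epsilon_F\sim\mathcal N(0,\rho_F^2I)$ is drawn, and
$$x_a=\mu_a+\sum_{F\ni a}\epsilon_F .$$
Every arm lies in some $F$ with $\rho_F\ge\rho$, where $0<\rho\le1$. Singletons give *action-independent* perturbations. A single set of all arms gives *fully correlated* ones. Let $R\ge1$ satisfy $\mathbb E\max_a\|x_a\|^2\le R^2$.

**Reward noise.** The noise has a known density $f$, mean zero and $\mathbb E|\eta|\le1$. For $B\ge2$, it has *peak at most $B$* if
$$\Pr[f(\eta)>B]\le 1/T .$$
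This holds when $f\le B$, and every density satisfies it for some $B$. We write $\log^*B$ for the number of applications of $\log_2$ needed to bring $B$ to at most 1.

**The greedy algorithm.** BayesGreedy divides time into equal batches. It chooses the arm maximizing $\hat\theta\cdot x_{a,t}$, where $\hat\theta$ is the posterior mean given the completed batches. Ties go to the smallest index. Batch size 1 is allowed.

## 4. Statement of the Results

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose the noise has peak at most $B$, and let $Y$ be an integer with*
$$Y\ \ge\ C\,d^6\,(R/\rho)^2\,(\log^*B)^3\,\log^8(2TKdRS/\rho).$$
*Fix any algorithm, and let $\mathrm{Reg}_0(n)$ be its Bayesian regret in the first $n$ rounds. On the same instance, BayesGreedy with any batch size at most $Y$ has Bayesian regret at most*
$$2Y\cdot\mathrm{Reg}_0(\lceil T/Y\rceil)+1/T .$$

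**Remark 4.2.** After centering and scaling, uniform, Laplace, exponential and integrable Student noise have constant peak. Unbounded densities such as those of Gamma laws with small shape have peak polynomial in $T$. The source's conclusion therefore extends to all of these.

The dependence on $B$ cannot be removed.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $T\ge n\ge2$ and $\rho\le c/\sqrt{\log n}$. For either action-independent or fully correlated perturbations of size $\rho$, there is an instance with $d=K=2$, unit mean contexts and $\|\theta\|\le1$ such that:*

*(a) the noise is symmetric, lies in $[-1,1]$, and has density at most $B$, where $\log^*B=O(n^2+\log^*T)$;*

*(b) BayesGreedy, with any batch size, has Bayesian regret $\Omega(\sqrt n)$;*

*(c) another algorithm has Bayesian regret $O(1/\sqrt n)$ over all $T$ rounds.*

Taking $n=T$ gives the separation in the abstract.

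To state the exact condition, say that a function $B(T)\ge2$ *guarantees near-dominance* if the following holds. For every $a$ there is $b$ such that, for all large $T$, unbatched BayesGreedy has Bayesian regret at most $(\log T)^b(1+\mathrm{Reg}_0(T))$ against every algorithm, on every instance with $f\le B(T)$ and
$$d,\ R,\ 1/\rho,\ \log K,\ \log S\ \le\ (\log T)^a .$$

**Corollary 4.4.** *$B(T)$ guarantees near-dominance if and only if $\log^*B(T)\le(\log T)^{O(1)}$.*

*Proof.* Sufficiency is Theorem 4.1. Conversely, suppose $\log^*B(T)$ exceeds every power of $\log T$ along a subsequence. Apply Theorem 4.3 with $\rho=c/\sqrt{\log T}$ and $n=\min(T,\lfloor c'\sqrt{\log^*B(T)}\rfloor)$, for a small constant $c'$. ∎

**Remark 4.5.** We do not determine the optimal exponent of $\log^*B$, which lies between $1/2$ and $3$. We have not optimized the powers of $d$ and $\log T$. Noise without a density is not covered.

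## 5. Overview: Key Techniques

We do not simulate the competitor's rewards. Instead we estimate, from greedy's data, the probability $\varphi(\theta)$ of a given event in *one* round of the competitor. We show that $k$ observations determine $\sqrt{\varphi(\theta)}$ to within about $1/\sqrt k$. An exchange argument passes from one round to many. Helly's theorem then converts estimates of the competitor's behavior into an action with at most twice its regret.

The difficulty is that $\varphi$ may depend on arbitrarily fine digits of $\theta$. We therefore look for a point so close to $\theta$ that the remaining digits do not matter for this event. A Fourier argument gives a list of $B^{O(d)}$ candidates, ignoring polynomial factors. Selecting among them directly would cost $\log B$. Our main step shows that a few observations shrink any such list from size $M$ to size polylogarithmic in $M$. After about $\log^*B$ repetitions, the list is short.

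The lower bound shows that this logarithm is real. A planar set with about $q^q$ points can have spread-out projections in directions near $e_1$ and projections of length $O(1/q)$ in directions near $e_2$. We place such a set at each of many scales of $\theta$, and the noise exposes one random scale per round. The compression at each scale must outweigh the number of configurations at all coarser scales. This produces a tower of exponentials.

## 6. Analysis: The Greedy Algorithm

**Preliminaries.** Put $N=(2TKdRS/\rho)^{C_0}$ for a sufficiently large absolute constant $C_0$. Let
$$\Theta=\{\theta:\|\theta\|\le N\},\qquad \ell=\log^*B+2,\qquad \Gamma=C\sqrt{\ln(eK)}/\rho .$$
The letter $C$ and the $O(\cdot)$ notation stand for absolute constants. The variable $Z$ is an independent standard Gaussian.

### 6.1 Data Diversity under Perturbations

Call a random vector $x$ *smooth* if $\mathbb E\|x\|^2\le R^2$ and $\mathrm{TV}(x,x+v)\le\Gamma\|v\|$ for all $v$. Mixtures of smooth laws are smooth. For smooth $x$ and $v\ne0$,
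$$\mathrm{TV}(v\cdot x,\ v\cdot x+s)\le\Gamma|s|/\|v\|,\quad\text{so $v\cdot x$ has density at most }\Gamma/\|v\|. \tag{1}$$

A *smooth stream* is a sequence of observations, each consisting of a context $x_t$, possible side information, and a reward $\theta\cdot x_t+\eta_t$ with fresh noise. Given $\theta$ and the past, $x_t$ must be smooth, and the joint law of $x_t$ and the side information must not depend on $\theta$. A smooth stream remains one after conditioning on an initial segment.

**Lemma 6.1.** *The observations of BayesGreedy form a smooth stream.*

*Proof.* Fix the past. For an arm $a$, choose $F\ni a$ with $\rho_F\ge\rho$, and condition on the means and all other perturbations. Comparisons between arms in $F$ do not involve $\epsilon_F$. So $a$ is chosen exactly when $\epsilon_F$ lies in a half-space, possibly empty or all of $\mathbb R^d$. Let $\beta_a$ be its probability.

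For any event of probability $\beta$, we have $\mathbb E[|Z|;\text{event}]\le C\beta\sqrt{\ln(e/\beta)}$. Consider the density of $\epsilon_F$ restricted to the half-space. Its derivative in a unit direction has an interior term and a boundary term. The mass of each is at most $1/\rho$ times an expectation of this form. Translation by $v$ therefore changes the restricted density by at most $C\|v\|\rho^{-1}\beta_a\sqrt{\ln(e/\beta_a)}$ in $L^1$.

Average and sum over $a$. Since $\sum_a\mathbb E\beta_a=1$ and $\beta\sqrt{\ln(e/\beta)}$ is concave, the total is at most $\Gamma\|v\|$. ∎

### 6.2 Estimating One Round of the Competitor

A *probe* consists of a measurable function $\psi:\mathbb R^d\times\mathbb R\to[0,1]$ and a rule, independent of $\theta$, that selects a context $X$ from a fresh tuple. Its *value* is
$$\varphi(\theta)=\mathbb E\,\psi(X,\theta\cdot X+\eta).$$
The probability of any event in one round of an algorithm is such a value: average its indicator over the tuple and the random bits, given $X$.

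**Lemma 6.2.** *There is $L=O(d\ell^3\Gamma^2R^2\ln^2N)$ with the following property. Fix a probe, a smooth stream and $1\le k\le T$. Using $k$ observations and independent randomness, one can declare some vectors of $\Theta$ plausible so that:*

*(a) each $\theta\in\Theta$, when it is the latent vector, is plausible with probability at least $1-N^{-1/2}$;*

*(b) any two plausible vectors satisfy $(\sqrt{\varphi(\theta)}-\sqrt{\varphi(\theta')})^2\le L/k$.*

The rest of this subsection proves the lemma. It is trivial for $k\le L$, so assume $k>L$ and set
$$k_0=\lfloor k/(\ell+1)\rfloor,\qquad \varepsilon_0^2=2\ln N/k_0\in[8/T,\,1].$$

#### 6.2.1 Scales and marks

For $c\in\mathbb R^d$ and a scale $\sigma\ge0$, define
$$u_{c,\sigma}(z)=\mathbb E\,\psi(X,c\cdot X+z+\sigma Z),\qquad g(c,\sigma)=\mathbb E\,u_{c,\sigma}(\eta),\qquad U_{c,\sigma}(x,r)=u_{c,\sigma}(r-c\cdot x).$$
Thus $g(\theta,0)=\varphi(\theta)$, and $g(\theta,\cdot)$ is continuous because $\eta$ has a density. Shifting $\sigma Z$ by $s$ changes its law by at most $|s|/\sigma$ in total variation. So for $r=\theta\cdot x+\eta$,
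$$|U_{c,\sigma}(x,r)-u_{\theta,\sigma}(\eta)|\le\frac{(R+\|x\|)\|\theta-c\|}\sigma,\qquad |g(c,\sigma)-g(\theta,\sigma)|\le\frac{R\|\theta-c\|}\sigma. \tag{2}$$

Let $\sigma_\varepsilon(\theta)\in(0,\infty]$ be the first $\sigma$ at which $|\sqrt{g(\theta,\sigma)}-\sqrt{\varphi(\theta)}|=\varepsilon$. Below this scale, blurring the reward barely affects the probe. For a margin $W\ge N$:

- A finite set $\Lambda$ *$(W,\varepsilon)$-covers* $\theta$ if $W\operatorname{dist}(\theta,\Lambda)\le\sigma_\varepsilon(\theta)$.
- A *node* $(c,s)\in\Theta\times(0,\infty)$ is *$(W,\varepsilon)$-valid* for $\theta$ if $W\|\theta-c\|\le s\le\sigma_\varepsilon(\theta)$.

For almost every $z$, the curve $\sigma\mapsto u_{c,\sigma}(z)$ is continuous on $[0,\infty)$. Starting at $\sigma=0$, place a *mark* each time the curve has moved by $1/W$ since the previous mark, or since the start. Let $\mathrm{mk}(c,\tau,z)$ be the number of marks in $(0,W^2\tau]$. Exceptional values of $z$ get no marks, and occur with probability zero below.

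The next lemma says that few separated centers can have marks at the same $z$, regardless of the number of scales involved.

**Lemma 6.3.** *Let $c_1,\dots,c_M$ lie in a ball of radius $\delta$. Let $\tau_j\in(0,2\delta]$ satisfy $\|c_i-c_j\|\ge\tau_j$ for all $i<j$. For every interval $I$ of length $2W\delta$,*
$$\sum_j\int_I\mathrm{mk}(c_j,\tau_j,z)^{2/3}\,dz\le\delta\,W^{O(d)} .$$

*Proof.* Let $c_0$ and $z_0$ be the centers of the ball and of $I$. Let $\psi^0(x,y)$ equal $\psi(x,y)$ when $|y-c_0\cdot x-z_0|\le W^5\delta$, and zero otherwise. For $z\in I$ and $\sigma\le2W^2\delta$, Markov's inequality shows that replacing $\psi$ by $\psi^0$ changes $u_{c_j,\sigma}(z)$ by at most $4/W^3$.

Let $u_j(z)=\mathbb E\,\psi^0(X,c_j\cdot X+z)$. Fix an even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\Omega_j=1/(W^4\tau_j)$, and split
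$$u_j=u_j*\big(\Omega_j\kappa(\Omega_j\,\cdot)\big)+v_j .$$
The first part is $C\Omega_j$-Lipschitz. Gaussian smoothing at scales up to $W^2\tau_j$ changes it by at most $C/W^2$. Hence each mark accounts for a change of at least $1/(2W)$ in $\sigma\mapsto\mathbb E\,v_j(z+\sigma Z)$. By Fact A.1 and Plancherel's theorem,
$$\int_I\mathrm{mk}(c_j,\tau_j,z)^{2/3}\,dz\le CW^2\|v_j\|_2^2\le CW^2\int_{|\omega|>\Omega_j}|\hat u_j(\omega)|^2\,d\omega. \tag{3}$$

Here $\hat u_j(\omega)=\mathbb E[e^{i\omega c_j\cdot X}\hat\psi^0(X,\omega)]$, with the transform taken in the reward variable. Fix $\omega$ and consider only indices with $\Omega_j<|\omega|$. The corresponding points $\omega c_j$ are $W^{-4}$-separated. The vector $X$ is one of $K$ contexts, each having characteristic function bounded by $e^{-\rho^2\|\xi\|^2/2}$. So for all complex coefficients $\alpha_j$,
$$\mathbb E\Big|\sum_j\alpha_je^{i\omega c_j\cdot X}\Big|^2\le K\sum_{j,j'}|\alpha_j||\alpha_{j'}|e^{-\rho^2\omega^2\|c_j-c_{j'}\|^2/2}\le W^{O(d)}\sum_j|\alpha_j|^2 .$$
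The last step bounds row sums, using that a ball of radius $r$ contains at most $(1+2rW^4)^d$ of the points. By duality,
$$\sum_{j:\,\Omega_j<|\omega|}|\hat u_j(\omega)|^2\le W^{O(d)}\,\mathbb E|\hat\psi^0(X,\omega)|^2 .$$
Integrate over $\omega$, use $\int\psi^0(x,y)^2dy\le2W^5\delta$, and combine with (3). ∎

The peak bound is used only in the following lemma.

**Lemma 6.4.** *For $W=N^7B$, some set of $W^{O(d)}$ points of $\Theta$ $(W,\varepsilon_0)$-covers every $\theta\in\Theta$.*

*Proof.* Start with the origin, and keep adding uncovered points of $\Theta$. Suppose $c$ is added at distance $\tau$ from the earlier points. Then $\sigma=\sigma_{\varepsilon_0}(c)<W\tau$ and $|g(c,\sigma)-g(c,0)|\ge\varepsilon_0^2$. It follows that
$$|u_{c,\sigma}(\eta)-u_{c,0}(\eta)|\ge\varepsilon_0^2/2\ge1/W$$
with probability at least $\varepsilon_0^2/2\ge4/T$. On this event $\mathrm{mk}(c,\tau,\eta)\ge1$.

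Discard the events $f(\eta)>B$ and $|\eta|>WN$, each of probability at most $1/T$. We find that $\{z\in[-WN,WN]:\mathrm{mk}(c,\tau,z)\ge1\}$ has length at least $1/(BT)$. By Lemma 6.3 with $\delta=N$, at most $BTN\,W^{O(d)}=W^{O(d)}$ points can be added. ∎

#### 6.2.2 Shrinking the list

Let $\Lambda$ be a finite ordered set, and let $v\in\mathbb R^d$ be a *viewpoint*. A *record* of $v$ is a point of $\Lambda$ strictly closer to $v$ than all earlier points. Its distance from $v$ is a *record distance*. Say that $v$ *sees* $c$ if $\delta/10\le\|c-v\|\le10\delta$ for some record distance $\delta$ of $v$.

**Lemma 6.5.** *If $c$ is a record of $v$ and $c'$ is a record of $v'$, then $v$ sees $c'$ or $v'$ sees $c$.*

*Proof.* Let $D=\|v-v'\|$, and let $d_i(\cdot)$ be the distance to the first $i$ points. Assume that $c$ is the $j$-th point and that $c'$ is not earlier. Put $a=d_j(v)=\|c-v\|$ and $b=d_j(v')$. Then $\|c'-v'\|\le b\le\|c-v'\|$ and $a\le b+D$.

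If $\|c-v'\|\le10b$, then $v'$ sees $c$. Otherwise $10b<a+D\le b+2D$, so $b<D/4$ and $\|c'-v\|\in[3D/4,5D/4]$. If $v$ has a record distance in $[D/4,5D/4]$, it sees $c'$.

In the remaining case $a<D/4$, so $\|c-v'\|\in[3D/4,5D/4]$. Take the first $i$ with $\min(d_i(v),d_i(v'))<D/4$. The larger of these two distances lies in $[D/4,5D/4]$. It must be $d_i(v')$, so $v'$ sees $c$. ∎

**Lemma 6.6.** *Let $\Lambda\subset\Theta$ have $M$ points, and let $W\ge N^4(1+\ln M)$. From $k_0$ observations of a smooth stream, one can produce $W^{O(d)}$ nodes with the following guarantee. If $\Lambda$ $(W,\varepsilon)$-covers the latent vector $\theta\in\Theta$, then with probability $1-O(1/N)$ some node is $(W/2,\varepsilon+\varepsilon_0)$-valid for $\theta$.*

*Proof.* **Construction.** Order $\Lambda$ uniformly at random. Let $\tau_c$ be the distance from $c$ to the earlier points, with $\tau_c=\infty$ for the first. Put $m=\lceil W^{Cd}\rceil$ for a large $C$. For each observation $(x,r)$:

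1. Call $c\in\Lambda$ *active* if $\mathrm{mk}(c,\tau_c,r-c\cdot x)\ge1$.
2. Retain $c$ if it is an active record of some viewpoint that sees at most $m$ active points.
3. For each retained $c$, output $(c,s)$ for the first $m+1$ marks $s$ of the curve $\sigma\mapsto U_{c,\sigma}(x,r)$.

Also output the node $(0,WN)$.

Suppose an observation retains $p$ points, and fix one viewpoint for each. Lemma 6.5 gives $\binom p2\le pm$, so $p\le2m+1$. The output therefore has $W^{O(d)}$ nodes.

**The true viewpoint qualifies.** Let $c_1,\dots,c_h$ be the records of $\theta$, at distances $\delta_1>\dots>\delta_h$. The $i$-th point of a random order is a record with probability at most $1/i$. So $h\le N(1+\ln M)$ except with probability $1/N$. Fix such an order. Also, except with probability $1/N$, all $k_0$ contexts have norm at most $N$.

Consider one observation and a record distance $\delta_i>0$. Condition on the past and on $\eta$. For a point $c$ with $\delta_i/10\le\|c-\theta\|\le10\delta_i$, the variable
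$$r-c\cdot x=\eta+(\theta-c)\cdot x$$
has density at most $10\Gamma/\delta_i$ by (1). When $\|x\|\le N$, it lies within $10W\delta_i$ of $\eta$. Apply Lemma 6.3, with $\delta=10\delta_i$, to all such points except the earliest. The expected number of them that are active, on the event $\|x\|\le N$, is $W^{O(d)}$.

Applying the same lemma to $c_i$ alone gives
$$\mathbb E\big[\mathrm{mk}(c_i,\delta_i,r-c_i\cdot x)^{2/3};\ \|x\|\le N\big]\le W^{O(d)} .$$
A zero record distance contributes only one seen point. By Markov's inequality and a union bound, the following hold for all $k_0$ observations, except with probability $O(1/N)$:

- $\theta$ sees at most $m$ active points, so all its active records are retained;
- each record $c_i$ has at most $m$ marks below $W\delta_i/2$.

**Some record has a useful mark.** Put $\sigma_1=W\delta_h$ and $\sigma_2=\sigma_{\varepsilon+\varepsilon_0}(\theta)$. If $\sigma_2=\infty$, the node $(0,WN)$ is valid. Otherwise, since $\sigma_1\le\sigma_\varepsilon(\theta)$, we have $|g(\theta,\sigma_2)-g(\theta,\sigma_1)|\ge\varepsilon_0^2$. Each observation thus satisfies
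$$|u_{\theta,\sigma_2}(\eta)-u_{\theta,\sigma_1}(\eta)|\ge\varepsilon_0^2/2 \tag{4}$$
with probability at least $\varepsilon_0^2/2$, independently. Except with probability $1/N$, one of them does. Fix it.

Set $\delta_0=\infty$. For $\sigma\in[\sigma_1,\sigma_2]$, let $i$ be the first index with $\delta_i\le\sigma/W$. Let $j=j(\sigma)$ be the largest index $j\le i$ with $\delta_{j-1}-\delta_j\ge\sigma/(Wh)$. The gaps between $\delta_j$ and $\delta_i$ sum to at most $\sigma/W$, and $\tau_{c_j}\ge\delta_{j-1}-\delta_j$. Therefore
$$W\delta_j/2\le\sigma\le W^2\tau_{c_j}. \tag{5}$$

The function $j(\sigma)$ is nonincreasing. It divides $[\sigma_1,\sigma_2]$ into at most $h$ intervals, and (5) holds on their closures. By (2), on each closed interval the curve of $c_j$ is within $4N/W$ of $u_{\theta,\sigma}(\eta)$. If no interval contained a mark of its own curve, the left side of (4) would be at most
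$$h(2+8N)/W\le10/N^2<\varepsilon_0^2/2,$$
a contradiction.

So some $c_j$ has a mark $\sigma\le\sigma_2$ satisfying (5). This record is active, hence retained. Its first mark $s\ge W\delta_j/2$ is among its first $m+1$ marks, and $s\le\sigma_2$. The node $(c_j,s)$ is output and is valid. ∎

#### 6.2.3 Proof of Lemma 6.2

**A short list.** Start from the set in Lemma 6.4. Apply Lemma 6.6 repeatedly, each time to the current centers and $k_0$ fresh observations, with margins
$$W_0=N^7B,\qquad W_{j+1}=N^6\ln W_j .$$
Stop after the first application with $W_j<N^7$.

A list of $M\le W_j^{O(d)}$ points satisfies $N^4(1+\ln M)\le W_{j+1}$. Moreover, $W_{j+1}\le W_j/2$ whenever $W_j\ge N^7$. So each application is permitted. Writing $W_j=N^7b_j$, we have $b_{j+1}\le\log_2b_j$ if $b_j\ge2$, and $b_{j+1}<1$ otherwise. There are thus at most $\ell$ applications.

Put $w=N^2$. We obtain $N^{O(d)}$ nodes. With probability $1-O(\ell/N)$, one is $(w,(\ell+1)\varepsilon_0)$-valid for the latent vector. From now on "valid" refers to these parameters.

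**Tests.** Let $\bar\varepsilon=(\ell+1)\varepsilon_0+C\sqrt{d\ln N/k_0}$. Write $a\approx b$ when $|\sqrt a-\sqrt b|\le\bar\varepsilon$. This holds in particular when $|a-b|\le1/T$.

For a node $(c,s)$, let $\bar s$ be the first $\sigma\in[s,\max(s,2N)]$ with $|\sqrt{g(c,\sigma)}-\sqrt{g(c,s)}|=10\bar\varepsilon$. If there is none, let $\bar s=\max(s,2N)$. Let $\bar f$ be the density of $\eta+\bar sZ$. Take an $(\bar s/w)$-net, of size $N^{O(d)}$, of the ball of radius $w\bar s$ about $c$.

The *tests* of the node are the functions $U_{c,s}$ and $U_{c,\bar s}$, together with
$$(x,r)\mapsto\Pr_Z\big[\bar f(r+\bar sZ-a\cdot x)\ge(1+2^{-j})\,\bar f(r+\bar sZ-b\cdot x)\big] \tag{6}$$
for all net points $a,b$ and integers $0\le j\le\log_2N$. Altogether there are $N^{O(d)}$ tests, all with values in $[0,1]$.

Take $k_0$ further observations. Let $\bar p$ be the average of the conditional laws of their contexts. This law is smooth and is determined by the history. For a test $F$, let $\widehat F$ be its empirical mean, and let $P^\theta F=\mathbb E_{x\sim\bar p,\,\eta}F(x,\theta\cdot x+\eta)$.

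Declare $\theta\in\Theta$ *plausible* if it has a valid node and $P^\theta F\approx\widehat F$ for every test. Lemma A.2 and a union bound give part (a).

For part (b), let $\theta,\theta'$ be plausible, with valid nodes $(c,s)$ and $(c',s')$. Assume $\bar s\le\bar s'$.

**Both vectors lie in the ball of radius $w\bar s$ about $c$.** For $\theta$ this follows from validity. For $\theta'$ it is clear if $\bar s\ge2N$. Otherwise, suppose $\|\theta'-c\|>w\bar s$. By (1), $P^{\theta'}U_{c,s}$ and $P^{\theta'}U_{c,\bar s}$ differ by at most $2\Gamma/w$. Using (2) at both ends,
$$g(c,s)\approx P^\theta U_{c,s}\approx\widehat U_{c,s}\approx P^{\theta'}U_{c,s}\approx P^{\theta'}U_{c,\bar s}\approx\widehat U_{c,\bar s}\approx P^\theta U_{c,\bar s}\approx g(c,\bar s).$$
These seven steps contradict the definition of $\bar s$.

**Blurring at scale $\bar s$ is harmless.** Validity, (2) and the definition of $\bar s$ give
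$$|\sqrt{g(\theta,\sigma)}-\sqrt{\varphi(\theta)}|\le13\bar\varepsilon\qquad\text{for all }\sigma\le\bar s .$$
The same holds for $\theta'$, since $\bar s\le\bar s'$. Choose net points $a,b$ within $\bar s/w$ of $\theta,\theta'$. By (2), it remains to compare $g(a,\bar s)$ with $g(b,\bar s)$. We may assume $a\neq b$.

**Transfer to the competitor's contexts.** Define
$$H(v)=\big\|\sqrt{\bar f(\cdot-v)}-\sqrt{\bar f}\big\|_2 .$$
This function is even and subadditive. For a test $F$ of the form (6), both $|P^aF-P^\theta F|$ and $|P^bF-P^{\theta'}F|$ are at most $R/w$. Hence $|\sqrt{P^aF}-\sqrt{P^bF}|\le4\bar\varepsilon$.

Let $x\sim\bar p$ and $\xi=(a-b)\cdot x$. Apply Lemma A.3, in both orders, to the laws of $(x,a\cdot x+\eta+\bar sZ)$ and $(x,b\cdot x+\eta+\bar sZ)$. It gives
$$\mathbb E H^2(\xi)=O(\bar\varepsilon^2\ln N).$$

If $|v|\le\|a-b\|/(2\Gamma)$, then by (1) the densities of $\xi$ and $\xi+v$ overlap in mass at least $1/2$. Integrating $H^2(v)\le2H^2(y)+2H^2(y-v)$ over the overlap gives $H^2(v)\le8\,\mathbb EH^2(\xi)$. The number $(a-b)\cdot X$ is a sum of at most $1+2\Gamma\|X\|$ such shifts. The triangle inequality in $L^2$ and subadditivity now give
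$$\big(\sqrt{g(a,\bar s)}-\sqrt{g(b,\bar s)}\big)^2\le\mathbb EH^2((a-b)\cdot X)=O(\Gamma^2R^2\bar\varepsilon^2\ln N).$$
Since $\bar\varepsilon^2=O(d\ell^3\ln N/k)$, part (b) follows. ∎

### 6.3 From One Round to Many

Fix any prior on $\Theta$ and any measurable $\Phi:\Theta\to[0,1]$. For an observation $O$, let $\operatorname{err}(O)=\mathbb E\operatorname{Var}(\Phi(\theta)\mid O)$. Let $A^n$ be the first $n$ rounds of an arbitrary algorithm, including the random bits it has used. Let $G^k$ be the first $k$ observations of a smooth stream. We take the two processes to be independent given $\theta$.

**Lemma 6.7.** *There is $L'=O(L\ln^3N)$ such that, whenever $1\le2^J\le T$,*
$$\operatorname{err}(\emptyset)-\operatorname{err}(A^1)\le L'\Big[2^{-J}+\sum_{j=0}^J2^{-j}\big(\operatorname{err}(\emptyset)-\operatorname{err}(G^{2^j})\big)\Big].$$

*Proof.* Let $\Psi=\mathbb E[\Phi\mid A^1]-\mathbb E\Phi$ and $\phi(\theta)=\mathbb E[\Psi\mid\theta]$. The left side equals $V=\mathbb E\Psi^2=\operatorname{Cov}(\Phi,\phi)$. We may assume $V\ge1/T$.

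First consider any probe value $\varphi$. Draw $\theta'$ from the posterior given $G^k$. Both $\theta$ and $\theta'$ are plausible except with probability $2N^{-1/2}$. When they are,
$$(\varphi(\theta)-\varphi(\theta'))^2\le(2L/k)(\varphi(\theta)+\varphi(\theta')).$$
Therefore $\mathbb E\operatorname{Var}(\varphi\mid G^k)\le(2L/k)\,\mathbb E\varphi+N^{-1/2}$.

For $y\in(0,1)$, the functions $\varphi_y^\pm(\theta)=\Pr[\pm\Psi>y\mid\theta]$ are probe values with mean at most $\min(1,V/y^2)$. Also $\phi=\int_0^1(\varphi_y^+-\varphi_y^-)\,dy$. Minkowski's inequality gives
$$\|\phi-\mathbb E[\phi\mid G^k]\|_2\le C\ln N\sqrt{LV/k}. \tag{7}$$

Decompose $\operatorname{Cov}(\Phi,\phi)$ into martingale increments along $\emptyset,G^1,G^2,G^4,\dots,G^{2^J}$, plus a remainder. Bound each term by Cauchy–Schwarz, using (7), and $\operatorname{Var}\phi\le V$ for the first. This yields
$$V\le C\ln N\sqrt{LV}\Big[2^{-J/2}+\sum_{j=0}^J2^{-j/2}\sqrt{\operatorname{err}(\emptyset)-\operatorname{err}(G^{2^j})}\Big].$$
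Divide by $\sqrt V$, square, and apply Cauchy–Schwarz to the $J+2$ terms. ∎

**Lemma 6.8.** *Let $\alpha\in(0,1)$ and $n\ge1/\alpha$. If $CnL'\ln N/\alpha\le k\le T$, then $\operatorname{err}(G^k)\le\operatorname{err}(A^n)+3\alpha$.*

*Proof.* Put $q=\lceil8nL'\rceil$ and $J=\lceil\log_2(q/\alpha)\rceil$, so that $2^J\le T$. Let $\xi$ be Bernoulli with mean $1/(2L')$. Let $\nu$ equal $2^j$ with probability $2^{-j-1}$ for $0\le j\le J$, and zero otherwise.

Apply Lemma 6.7 to the posterior given $(A^i,G^j)$ and to the continuations of the two processes. Averaging gives, for all $i,j$,
$$\mathbb E_\nu\operatorname{err}(A^i,G^{j+\nu})\le\mathbb E_\xi\operatorname{err}(A^{i+\xi},G^j)+2^{-J}.$$
Take $q$ independent copies of $(\xi,\nu)$, and exchange them one at a time:
$$\mathbb E\operatorname{err}(G^{\nu_1+\dots+\nu_q})\le\mathbb E\operatorname{err}(A^{\xi_1+\dots+\xi_q})+\alpha .$$

The sum of the $\xi_i$ has mean at least $4n$, so it is below $n$ with probability at most $\alpha$ by Chebyshev's inequality. The sum of the $\nu_i$ has mean $q(J+1)/2$, so it exceeds $k$ with probability at most $\alpha$. The claim follows because $\operatorname{err}$ lies in $[0,1]$ and decreases with more data. ∎

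### 6.4 Regret Bounds for BayesGreedy: Proof of Theorem 4.1

Let $nY<t\le(n+1)Y$. We compare round $t$ of BayesGreedy with round $n+1$ of the competitor. For $n=0$, greedy is at least as good, since the competitor has no data. For $n\ge1$, greedy has at least $nY/2$ observations.

Fix the current tuple $(x_1,\dots,x_K)$, which is independent of $\theta$ and of those observations. Let $q_\theta$ be the law of the competitor's arm in round $n+1$, given $\theta$ and this tuple. Put $\gamma=1/(4(d+1))$ and $\alpha=\gamma^2/400$.

**Estimating the competitor's choice.** Fix a set $E$ of arms, and let $\Phi(\theta)=q_\theta(E)$. From $\lceil1/\alpha\rceil$ independent $n$-round runs of the competitor, an empirical frequency estimates $\Phi$ with mean squared error at most $\alpha$. By Lemma 6.8, a block of $O(nL'\ln N/\alpha^2)$ greedy observations has $\operatorname{err}\le4\alpha$, under *every* prior on $\Theta$. The posterior mean then misses by more than $\gamma$ with probability at most $1/100$.

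Condition on $\theta\in\Theta$, and use $b=\lceil Cd\ln N\rceil$ consecutive blocks. They fit into $nY/2$ rounds by the choice of $Y$. Let $M_i(\theta)$ count how many of the first $i$ estimates miss $\Phi(\theta)$ by more than $\gamma$. In block $i+1$, form the estimate using as prior the current posterior reweighted by $e^{M_i(\theta)}$. Then
$$\mathbb Ee^{M_{i+1}}\le\big(1+(e-1)/100\big)\,\mathbb Ee^{M_i}.$$
So the median estimate misses with probability at most $e^{-0.48b}$.

Do this, on the same data, for each of the at most $(K+1)^{d+1}$ sets of arms cut out by half-spaces. Except with probability $N^{-2}$, all the estimates are accurate. Choose any distribution $\hat q$ on arms that agrees with all of them to within $\gamma$. On the good event such a distribution exists, and $|\hat q(E)-q_\theta(E)|\le2\gamma$ for all these sets.

**Choosing an action.** For $v\in\mathbb R^d$ and $z$ in the convex hull of the contexts, let $\operatorname{loss}_v(z)=\max_av\cdot x_a-v\cdot z\ge0$. Let $\hat q_v$ be $\hat q$ with the mass $2\gamma$ of largest $\operatorname{loss}_v$ removed. Its total loss is
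$$\lambda(v)=\int_0^\infty\big(\hat q\{a:\operatorname{loss}_v(x_a)>y\}-2\gamma\big)_+\,dy .$$
On the good event, $\lambda(\theta)\le\sum_aq_\theta(a)\operatorname{loss}_\theta(x_a)$.

For any $v_1,\dots,v_{d+1}$, the pointwise minimum of the measures $\hat q_{v_i}$ has mass at least $1/2$. Its normalized barycenter $z$ satisfies $\operatorname{loss}_{v_i}(z)\le2\lambda(v_i)$ for each $i$. By Helly's theorem for compact convex sets, a single $z$ in the convex hull satisfies $\operatorname{loss}_v(z)\le2\lambda(v)$ for all $v$.

This $z$ is a randomized choice of arm based on greedy's data. On the good event, its regret is at most twice the competitor's regret given $\theta$. The bad event and the event $\theta\notin\Theta$ together contribute at most
$$2R\,(N\cdot N^{-2}+S^2/N)\le T^{-2}$$
in expectation.

BayesGreedy minimizes posterior expected regret, so it does at least as well as $z$. Its Bayesian regret in round $t$ is thus at most twice the competitor's in round $n+1$, plus $T^{-2}$. Summing over $t$ proves the theorem. ∎

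## 7. Lower Bound: Proof of Theorem 4.3

The mean contexts of the two arms are the unit vectors $e_1$ and $e_2$. Say that $x$ is *near* $e_i$ if $\|x-e_i\|\le1/10$.

### A distribution with two kinds of projections

For an integer $q\ge10$, let $\mathcal V_q$ be the law of
$$v=\sum_{j=1}^qa_jq^{-j}\,\big(1,\ 2j/q-1\big)\in\mathbb R^2,$$
where the digits $a_j$ are independent and uniform on $\{0,\dots,q-2\}$.

**Lemma 7.1.** *Let $v\sim\mathcal V_q$, and let $\zeta$ be independent and uniform on $[-q^{-q},q^{-q}]$.*

*(a) If $x$ is near $e_1$, then $v\cdot x+\zeta\bmod1$ has density at most $12$.*

*(b) If $x$ is near $e_2$, then the $2q^{-q}$-neighborhood of the support of $v\cdot x$ has length at most $10/q$.*

*Proof.* Write $v\cdot x=\sum_ja_j\lambda_jq^{-j}$, where $\lambda_j=x\cdot(1,2j/q-1)$.

(a) Here $\lambda_j\in[0.8,1.2]$ and $|\lambda_j-\lambda_{j-1}|\le0.2/q$. The weights $w_j=\lambda_jq^{-j}$ therefore satisfy $w_{j-1}\ge(q-1)w_j$. Telescoping gives $(q-2)\sum_{i>j}w_i\le w_j-w_q$. So distinct digit strings give values at least $w_q\ge0.8q^{-q}$ apart.

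Each string has probability $(q-1)^{-q}\le4q^{-q}$, and each real number is within $q^{-q}$ of at most three values. Thus $v\cdot x+\zeta$ has density at most 6, and is supported in an interval of length less than 2.

(b) Now every $|\lambda_i|\le1.2$, and some $j$ has $|\lambda_j|\le1.1/q$. The terms from $j$ onward contribute at most $2.3q^{-j}$ in absolute value. Fixing the first $j-1$ digits covers the neighborhood by at most $q^{j-1}$ intervals of length $10q^{-j}$. ∎

### The problem instance

Let $A$ be a large integer constant. Put $\Delta=1/(A\sqrt n)$ and $Q=(An)^2$. Define $Q$ *stages* by
$$q_1=AQ^2T,\qquad q_{J+1}=Q\,q_J^{\,q_J+1},\qquad b_1=\frac\Delta{Q^2T},\qquad b_{J+1}=\frac{b_J\,q_J^{-q_J}}{Q^2}.$$

**Noise.** Draw independently a stage $J$ uniform on $\{1,\dots,Q\}$ and a variable $Z_0$ with density $2\cos^2(\pi z)$ on $[-1/2,1/2]$. Given $J$, draw $\zeta$ uniformly from $[-q_J^{-q_J},q_J^{-q_J}]$. With $\lfloor\cdot\rceil$ denoting the nearest integer, set
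$$\eta=b_J\big(\lfloor Z_0/b_J\rceil+\zeta\big).$$
This noise is symmetric, lies in $[-1,1]$, and has density at most $B=q_Q^{q_Q}$. Since $q_{J+1}\le2^{2^{q_J}}$, we have $\log^*B=O(Q+\log^*T)$. This proves part (a).

**Prior.** Draw a bit $\xi$ with $\Pr[\xi=1]=1/4$, and set
$$\theta=\theta^0+\sum_{J=1}^Qb_Jv_J,\qquad\theta^0=(2\xi-1)\Delta e_2 .$$
Given $\xi$, the vectors $v_J$ are independent, with the following laws.

- If $\xi=0$, then $v_J$ is uniform on $[0,Q]^2$.
- If $\xi=1$, then $v_J$ is a draw from $\mathcal V_{q_J}$ plus $z_{J,i}e_1$, where $i$ is independent and uniform on $\{1,\dots,Q\}$.

The numbers $z_{J,i}\in[0,Q]$ are fixed below. Since $\|v_J\|\le2Q$, we have $\|\theta-\theta^0\|\le\beta:=4\Delta/(QT)$. For $x$ near $e_1$ or $e_2$, the stages after $J$ satisfy
$$\Big|\sum_{I>J}(b_I/b_J)\,v_I\cdot x\Big|\le5q_J^{-q_J}/Q. \tag{8}$$

Let $\tau_{J,\xi}(x)$ be the total variation distance from uniform of $v_J\cdot x+\zeta\bmod1$, given $J$ and $\xi$. For $x$ near $e_1$, clearly $\tau_{J,0}(x)=O(1/Q)$.

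For $\xi=1$, first draw the $z_{J,i}$ independently and uniformly from $[0,Q]$. By Lemma 7.1(a), the density in question is then, at each point, an average of $Q$ independent variables in $[0,12]$ with mean $1+O(1/Q)$. So $\tau_{J,1}(x)$ has expectation $O(Q^{-1/2})$. We can therefore fix the $z_{J,i}$ so that, for $x\sim\mathcal N(e_1,\rho^2I)$ and all $J,\xi$,
$$\mathbb E[\tau_{J,\xi}(x);\ x\text{ near }e_1]=O(Q^{-1/2}). \tag{9}$$

### One reward from the second arm suffices

The competitor plays arm 2 until its context $x$ is near $e_2$. This takes at most two rounds in expectation. Let $E(x)$ be the set of rewards that are possible at $x$ when $\xi=1$. The competitor guesses $\xi=1$ if and only if its reward lies in $E(x)$. Afterwards it plays optimally for the guessed $\theta^0$.

We bound the length of $E(x)$ separately for each noise stage $J$. The vectors $v_1,\dots,v_{J-1}$ take at most $\prod_{I<J}Qq_I^{q_I}=q_J/q_1$ values. There are $Q$ shifts $z_{J,i}$, and at most $2/b_J$ values of $\lfloor Z_0/b_J\rceil$. Once all these are fixed, Lemma 7.1(b) and (8) confine the reward to a set of length $10b_J/q_J$. Summing over $J$ gives
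$$|E(x)|\le Q\cdot\frac{20Q}{q_1}=\frac{20}{AT}.$$

When $\xi=0$, the variable $v_J\cdot x\bmod1$ has density $1+O(1/Q)$, and each value of $\lfloor Z_0/b_J\rceil$ has probability at most $2b_J$. So the reward has density at most 3. The guess is therefore wrong with probability at most $1/T$.

Each round before the guess, or after a wrong guess, costs $O(\Delta)$ in expectation. Each round after a correct guess costs $O(\beta)$. The total is $O(\Delta+T\beta)=O(\Delta)$, which proves part (c).

### The first arm reveals almost nothing

Consider the policy that plays arm 1 for $n$ rounds. Let $\mathcal E$ be the event that all $2n$ contexts are near their means. It fails with probability at most $2ne^{-1/(200\rho^2)}$, which is at most $1/A$ if $c$ is small enough.

**Lemma 7.2.** *The laws of this policy's history under $\xi=0$ and $\xi=1$ are within $O(1/A)$ in total variation.*

*Proof.* The noise stages $J_1,\dots,J_n$ are distinct except with probability $n^2/Q$. Fix $\xi$, distinct stages, and contexts satisfying $\mathcal E$. Write $b=b_{J_t}$ and $y_t=\theta\cdot x_t/b+\zeta_t$, and let $\{y_t\}$ be the fractional part. Then
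$$r_t=b\,\Big\lfloor\frac{b\lfloor y_t\rfloor+Z_{0,t}}b\Big\rceil+b\{y_t\}.$$
We make four replacements and track their cost in total variation.

1. Replace $b\lfloor y_t\rfloor$ by $\theta^0\cdot x_t$. The variable $Z_{0,t}$ is independent of everything else and has a Lipschitz, compactly supported density. So the cost is $O(\beta+b_1)$ per round.
2. Delete from $y_t$ the stages after $J_t$. By (8), this shifts $\zeta_t$ by an $O(1/Q)$ fraction of its range. The cost is $O(1/Q)$ per round.
3. Reveal $v_1,v_2,\dots$ in order. When stage $J_t$ is reached, $y_t$ equals $v_{J_t}\cdot x_t+\zeta_t$ plus a quantity already revealed. The stages are distinct, so the fractional parts can be replaced by independent uniform variables at total cost $\sum_t\tau_{J_t,\xi}(x_t)$. By (9), this is $O(n/\sqrt Q)$ on average.
4. The reward is now $\theta^0\cdot x_t+Z_{0,t}$, rounded to a multiple of $b$, plus a uniform variable on $[0,b]$. Replace it by $\theta^0\cdot x_t+Z_{0,t}$, at cost $O(b_1)$ per round.

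The total cost is $O(1/A)$. The square root of the density of $Z_0$ is Lipschitz and compactly supported. So the two resulting processes, for $\xi=0$ and $\xi=1$, have squared Hellinger distance $O(n\Delta^2)=O(1/A^2)$. ∎

Let $p_t$ be the posterior probability of $\xi=1$ after $t$ rounds of this policy. Lemma 7.2 gives $\mathbb E|p_n-1/4|=O(1/A)$. By Doob's inequality, $\max_{t\le n}p_t\le1/3$ except with probability $O(1/A)$. For large $A$, the three events
$$\xi=1,\qquad\mathcal E,\qquad\max_{t\le n}p_t\le1/3$$
therefore hold together with probability at least $1/6$.

On this intersection, every posterior mean is within $\beta$ of $(2p_t-1)\Delta e_2$, where $2p_t-1\le-1/3$. The difference $x_{2,t}-x_{1,t}$ has second coordinate at least $0.8$ and norm at most 2. So each of these posterior means strictly prefers arm 1. By induction, BayesGreedy with any batch size has the same history as the fixed policy for all $n$ rounds.

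Since $\xi=1$, each of these rounds costs at least $0.8\Delta-2\beta\ge\Delta/2$. The Bayesian regret is thus at least $n\Delta/12=\Omega(\sqrt n)$. This proves part (b). ∎

## Appendix A. Auxiliary Lemmas

**Fact A.1** ([11]; [12, Corollary 4.5], for the heat semigroup with $p=2$, $q=3$). *For $v\in L^2(\mathbb R)$, let $v_\sigma(z)=\mathbb E\,v(z+\sigma Z)$. Then*
$$\int_{\mathbb R}\ \sup_{0<\sigma_0<\sigma_1<\cdots}\Big(\sum_i|v_{\sigma_{i+1}}(z)-v_{\sigma_i}(z)|^3\Big)^{2/3}dz\le C\|v\|_2^2 .$$
One may also allow $\sigma_0=0$, because $v_\sigma\to v$ almost everywhere.

**Lemma A.2.** *Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration. Let $\Sigma$ be their sum and $V$ the sum of their conditional means. With probability at least $1-\delta$,*
$$|\sqrt\Sigma-\sqrt V|\le C\sqrt{\ln(4k/\delta)} .$$

*Proof.* Put $a=\ln(4k/\delta)$. For $|\lambda|\le1$, we have $\mathbb E\exp(\lambda\Sigma-(\lambda+\lambda^2)V)\le1$. A union bound gives $|\Sigma-V|\le\lambda V+a/\lambda$ for all $\lambda=2^{-j}$ with $0\le j\le\lceil\log_2k\rceil$. Choose $\lambda$ within a factor 2 of $\min(1,\sqrt{a/V})$. Then $|\Sigma-V|\le C(\sqrt{aV}+a)$, which implies the claim. ∎

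**Lemma A.3** (cf. [16]). *Let probability measures $P,Q$ have densities $p,q$, and let $E_j=\{p\ge(1+2^{-j})q\}$. For every $J\ge0$,*
$$\int_{p\ge q}(\sqrt p-\sqrt q)^2\le C\sum_{j=0}^J\big(\sqrt{P(E_j)}-\sqrt{Q(E_j)}\big)^2+4^{-J}.$$

*Proof.* Since $Q(E_j)\le P(E_j)/(1+2^{-j})$, the $j$-th summand is at least a constant times $4^{-j}P(E_j)$. On $\{p\ge q\}$,
$$(\sqrt p-\sqrt q)^2\le p\,\min(1,p/q-1)^2\le p\Big(4^{-J}+4\sum_{j=0}^J4^{-j}\mathbf 1_{E_j}\Big).$$
Integrating proves the claim. ∎
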